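\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A cell-by-cell proof of the static condensation estimate for a
hybridizable discontinuous Galerkin method for the coupled
Stokes--Darcy system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henr\'iquez, Kuchta, Lee, and Rhebergen [arXiv:2604.22641] precondition
a statically condensed hybridizable discontinuous Galerkin
discretization of the Stokes--Darcy system by the Schur complement of a
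weighted inner product. Their main theorem bounds the output of the
local solvers by the face unknowns. We give a short proof of this
theorem, with the same powers of the penalty parameter, for
shape-regular simplicial meshes and any penalty that makes the velocity
form coercive. The argument takes place on one cell and uses only
inverse inequalities and the antiderivative of a polynomial. It needs no
auxiliary problem, no global inf-sup condition, and no relation between
the physical parameters. We also derive the resulting spectral bound. On
connected Lipschitz subdomains, with fixed penalty and slip coefficient
and with permeability bounded below, the nonzero eigenvalues of the
preconditioned system are bounded, and bounded away from zero, uniformly
in the mesh size, viscosity, and permeability.
\end{abstract}

\section{Introduction}

A viscous fluid flowing next to a porous medium is commonly modelled by
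the Stokes and Darcy equations, joined by the conditions of Beavers,
Joseph, and Saffman \cite{BJ,Saffman}. We consider the hybridizable
discontinuous Galerkin (HDG) method of Cesmelioglu, Rhebergen, and Wells
\cite{CRW} for this model. As in other hybridizable methods \cite{CGL},
local solvers express the cell unknowns through the face unknowns, and
only the condensed system for the latter is solved globally.

In operator preconditioning \cite{MW}, a symmetric system is
preconditioned by an inner product in which it is uniformly well-posed.
Henr\'iquez, Lee, and Rhebergen \cite{HLR} showed that the Schur
complement of such an inner product is a robust preconditioner for the
condensed system exactly when the local solvers are uniformly bounded in
the associated face norm. They verified this condition for the Darcy and
Stokes problems, and went on to treat Biot's model \cite{HLRbiot} and
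the time-dependent Stokes problem \cite{HLRtime}.

For the coupled problem, the bound on the local solvers is the main
result of Henr\'iquez, Kuchta, Lee, and Rhebergen
\cite[Theorem~2]{HKLR}. Their proof, the only one known to us,
introduces and condenses two auxiliary diffusion problems. It passes
through an intermediate face seminorm and uses inf-sup conditions on
both subdomains, discrete Korn and trace inequalities, a comparison
theorem for Schur complements, and the arguments of two lemmas in the
appendix of \cite{HLR}.

We prove the same theorem (Theorem~\ref{thm:main} below) without these
tools. The mesh is assumed shape-regular and the penalty large enough
for coercivity. There are two steps:
\begin{enumerate}
\item On each cell we bound the local solution by an \emph{arbitrary}
  polynomial extension of the face data. This takes one test function
  for the velocity and one for the pressure.
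\item The face norm is the least energy of an extension, so we sum over
  the cells and minimize. The interface terms are the same on both sides
  and need no estimate.
\end{enumerate}

The ingredients have a history. The two test functions are those of
Brezzi's stability estimate \cite[Chapter~4]{BBF}. Comparing a discrete
Stokes extension with a least-energy extension, by means of a local
inf-sup condition, is a device from domain decomposition
\cite{BP,PW}. Rhebergen and Wells \cite[Lemma~5]{RW} compare an HDG local
solution with a constant extension. The minimum property of the Schur
complement is used in \cite{HLR} to handle an auxiliary problem, and our
bound for the Darcy velocity is the computation of \cite[Lemma~6]{HKLR}
with an arbitrary extension in place of the auxiliary solution. Our
contribution is to show that this local comparison proves the whole
theorem.

Sections~\ref{s:model} and~\ref{s:hdg} fix the model and the method.
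Section~\ref{s:prec} defines the preconditioner and proves the main
theorem; the entire proof is in Sections~\ref{ss:local}
and~\ref{ss:main}. Section~\ref{s:wp} is not needed for that proof. There
we deduce the spectral bound under the further assumptions listed in the
abstract, and explain why the well-posedness statement of \cite{HKLR}
has to be read modulo constant pressures. Section~\ref{s:concl}
concludes.

\section{The coupled Stokes--Darcy problem}
\label{s:model}

Let a bounded polytope $\Omega\subset\mathbb{R}^{\dim}$,
$\dim\in\{2,3\}$, be split into polytopes $\Omega^s$ and $\Omega^d$ with
outward normals $n^s$ and $n^d$. Put
$\Gamma^I:=\partial\Omega^s\cap\partial\Omega^d$ and
$\Gamma^j:=\partial\Omega^j\cap\partial\Omega$ for $j=s,d$. Given the
viscosity $\mu>0$, permeability $\kappa>0$, and slip coefficient
$\alpha>0$, set
\[
  \gamma:=\alpha\mu\kappa^{-1/2}.
\]
With $\varepsilon(u)$ the symmetric gradient, the equations are
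\begin{align*}
  -\nabla\cdot2\mu\varepsilon(u^s)+\nabla p^s&=f^s, &
  \nabla\cdot u^s&=0 &&\text{in }\Omega^s,\\
  \mu\kappa^{-1}u^d+\nabla p^d&=0, &
  -\nabla\cdot u^d&=f^d &&\text{in }\Omega^d,
\end{align*}
together with $u^s=0$ on $\Gamma^s$ and $u^d\cdot n^d=0$ on $\Gamma^d$.
On $\Gamma^I$, with $n=n^s$ and a superscript $t$ for the tangential
part,
\[
  u^s\cdot n=u^d\cdot n,\qquad
  p^s-2\mu\varepsilon(u^s)n\cdot n=p^d,\qquad
  -2\mu(\varepsilon(u^s)n)^t=\gamma(u^s)^t.
\]

\section{The hybridizable discontinuous Galerkin discretization}
\label{s:hdg}

Let $\Th=\Th^s\cup\Th^d$ be a matching, shape-regular simplicial mesh,
where $\Th^j$ covers $\Omega^j$. A cell $K$ has diameter $h_K$ and
outward normal $n$. We write $(\cdot,\cdot)_K$ and
$\langle\cdot,\cdot\rangle_{\partial K}$ for $L^2$ products, and use the
subscripts $\Th^j$ and $\partial\Th^j$ for their sums over $K\in\Th^j$.

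Fix $k\ge1$ and put $V(K):=[\PP_k(K)]^{\dim}$ and $Q(K):=\PP_{k-1}(K)$.
The cell spaces $V_h^j$ and $Q_h^j$ are the products of these spaces
over $K\in\Th^j$. The face space $\bar Q_h^j$ consists of the functions
that lie in $\PP_k(F)$ on each face $F$ of $\Th^j$, and $\bar V_h$ of
the vector fields that lie in $[\PP_k(F)]^{\dim}$ on each face of
$\Th^s$ and vanish on $\Gamma^s$. Set
\[
  \bs V_h:=V_h^s\times V_h^d\times\bar V_h,\qquad
  \bs Q_h:=(Q_h^s\times\bar Q_h^s)\times(Q_h^d\times\bar Q_h^d),\qquad
  \bs X_h:=\bs V_h\times\bs Q_h,
\]
and $\bar X_h:=\bar V_h\times\bar Q_h^s\times\bar Q_h^d$. Bold letters
stand for a cell function together with its face function, as in
$\bs v=(v,\bar v)$ and $\bs q^j=(q^j,\bar q^j)$. We do not impose the
zero-mean condition that \cite{HKLR} places on the pressure. It does not
enter the cell problems or the blocks of the preconditioner defined
there; see also Remark~\ref{rem:mean}.

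Let $\eta\ge1$ be the penalty parameter. For $K\in\Th^s$ define
\begin{align*}
  d_K(\bs u,\bs v):={}&2\mu(\varepsilon(u),\varepsilon(v))_K
   +2\mu\eta h_K^{-1}\langle u-\bar u,v-\bar v\rangle_{\partial K}\\
  &-2\mu\langle\varepsilon(u)n,v-\bar v\rangle_{\partial K}
   -2\mu\langle\varepsilon(v)n,u-\bar u\rangle_{\partial K},
\end{align*}
and for $K\in\Th^d$ define $d_K(\bs u,\bs v):=\mu\kappa^{-1}(u,v)_K$. On
every cell let
\begin{equation}\label{eq:bK}
  b_K((q,\bar q),v):=-(q,\nabla\cdot v)_K+\langle\bar q,v\cdot n\rangle_{\partial K}
  =(\nabla q,v)_K-\langle q-\bar q,v\cdot n\rangle_{\partial K}.
\end{equation}
The global forms are
\begin{align*}
  d_h(\bs u,\bs v)&:=\sum_{K\in\Th}d_K(\bs u,\bs v)
    +\gamma\langle\bar u^t,\bar v^t\rangle_{\Gamma^I},\\
  b_h(\bs q,\bs v)&:=\sum_{j=s,d}\Big(\sum_{K\in\Th^j}b_K(\bs q^j,v)
    -\langle\bar q^j,\bar v\cdot n^j\rangle_{\Gamma^I}\Big),\\
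  a_h((\bs u,\bs p),(\bs v,\bs q))&:=d_h(\bs u,\bs v)+b_h(\bs p,\bs v)+b_h(\bs q,\bs u).
\end{align*}
The method of \cite{CRW} seeks $\bs x\in\bs X_h$ with
$a_h(\bs x,(\bs v,\bs q))=(f^s,v)_{\Th^s}+(f^d,q^d)_{\Th^d}$ for all
$(\bs v,\bs q)\in\bs X_h$.

\section{Preconditioning}
\label{s:prec}

\subsection{Weighted norms}

We use the norms of \cite{HKLR}, written cell by cell. For $K\in\Th^s$,
\[
  \tn{\bs v}_{v,K}^2:=2\mu\big(\nm{\varepsilon(v)}_K^2
     +\eta h_K^{-1}\nm{v-\bar v}_{\partial K}^2\big),\qquad
  \tn{\bs q^s}_{q,K}^2:=(2\mu)^{-1}\big(\nm{q^s}_K^2
     +\eta^{-1}h_K\nm{\bar q^s}_{\partial K}^2\big),
\]
and for $K\in\Th^d$,
\[
  \tn{v}_{v,K}^2:=\mu\kappa^{-1}\nm{v}_K^2,\qquad
  \tn{\bs q^d}_{q,K}^2:=\mu^{-1}\kappa\big(\nm{\nabla q^d}_K^2
     +\eta h_K^{-1}\nm{q^d-\bar q^d}_{\partial K}^2\big).
\]
Their sums over $K\in\Th^j$ are $\tn{\cdot}_{v,j}^2$ and
$\tn{\cdot}_{q,j}^2$. Finally,
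\[
  \tn{\bs v}_v^2:=\tn{\bs v}_{v,s}^2+\tn{v}_{v,d}^2+\gamma\nm{\bar v^t}_{\Gamma^I}^2,
  \qquad
  \tn{\bs q}_q^2:=\tn{\bs q^s}_{q,s}^2+\tn{\bs q^d}_{q,d}^2
     +\gamma^{-1}\nm{\bar q^d}_{\Gamma^I}^2,
\]
and $\tn{(\bs v,\bs q)}_{\bs X_h}^2:=\tn{\bs v}_v^2+\tn{\bs q}_q^2$.

The inverse and discrete trace inequalities
\cite[Lemmas~1.44 and~1.46]{DE} state that
\begin{equation}\label{eq:inv}
  h_K\nm{\nabla\phi}_K+h_K^{1/2}\nm{\phi}_{\partial K}\le c_t\nm{\phi}_K
\end{equation}
for polynomials $\phi$ of degree at most $k$, where $c_t$ depends only
on $k$, $\dim$, and shape-regularity. By \eqref{eq:inv} and the
Cauchy--Schwarz inequality, the last two terms of $d_K(\bs u,\bs v)$ on
a Stokes cell are together at most
$c_t\eta^{-1/2}\tn{\bs u}_{v,K}\tn{\bs v}_{v,K}$ in modulus. Hence
\begin{equation}\label{eq:bdd}
  |d_K(\bs u,\bs v)|\le(1+c_t)\tn{\bs u}_{v,K}\tn{\bs v}_{v,K}.
\end{equation}
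As in \cite{HKLR}, we assume throughout that $\eta$ is large enough
that, for a fixed $c_1>0$,
\begin{equation}\label{eq:coer}
  d_h(\bs v,\bs v)\ge c_1\tn{\bs v}_v^2\qquad\forall\bs v\in\bs V_h.
\end{equation}
The estimate just made shows that this holds with $c_1=1/2$ whenever
$\eta\ge4c_t^2$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending
only on $k$, $\dim$, shape-regularity, and $c_1$.

\subsection{Static condensation and the preconditioner}

Let $A$ and $P$ be the symmetric operators of $a_h$ and of the quadratic
form $\tn{\cdot}_{\bs X_h}^2$. Split them into blocks, with index $1$
for cell unknowns and $2$ for face unknowns. The condensed operator and
its preconditioner are
\[
  S_A:=A_{22}-A_{21}A_{11}^{-1}A_{21}^T,\qquad
  S_P:=P_{22}-P_{21}P_{11}^{-1}P_{21}^T.
\]
The block $P_{11}$ is positive definite, because a function with zero
gradient or zero symmetric gradient on $K$ is affine, and so vanishes if
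it vanishes on $\partial K$. Invertibility of $A_{11}$ is part of
Theorem~\ref{thm:main}.

For $\bar y=(\bar v,\bar q^s,\bar q^d)\in\bar X_h$, completing the
square in the cell unknowns $y$ gives
\begin{equation}\label{eq:min}
  \nm{\bar y}_{\bar X_h}^2:=\langle S_P\bar y,\bar y\rangle
  =\min_y\tn{(y,\bar y)}_{\bs X_h}^2
  =\tn{\bar v}_{\bar v,s}^2
   +(2\mu\eta)^{-1}\nm{h_K^{1/2}\bar q^s}_{\partial\Th^s}^2
   +\tn{\bar q^d}_{\bar q,d}^2.
\end{equation}
Here the face norms of \cite{HKLR}, which are the quadratic forms of the
first and third diagonal blocks of $S_P$, are
\begin{equation}\label{eq:face}
  \tn{\bar v}_{\bar v,s}^2=\min_{w\in V_h^s}\tn{(w,\bar v)}_{v,s}^2
     +\gamma\nm{\bar v^t}_{\Gamma^I}^2,\qquad
  \tn{\bar q^d}_{\bar q,d}^2=\min_{r\in Q_h^d}\tn{(r,\bar q^d)}_{q,d}^2
     +\gamma^{-1}\nm{\bar q^d}_{\Gamma^I}^2.
\end{equation}

The local solvers are $(l_u,l_p):=-A_{11}^{-1}A_{21}^T\bar y$. Written
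out on $K\in\Th^j$, the pair $(l_u,l_p)\in V(K)\times Q(K)$ satisfies
\begin{equation}\label{eq:local}
  d_K((l_u,\bar v),(z,0))-(l_p,\nabla\cdot z)_K
   +\langle\bar q^j,z\cdot n\rangle_{\partial K}=0\quad\forall z\in V(K),
  \qquad\nabla\cdot l_u=0.
\end{equation}

\subsection{Estimates on one cell}
\label{ss:local}

We begin with the familiar fact that a polynomial is the divergence of
its antiderivative.

\begin{lemma}\label{lem:R}
On any simplex $K$ there is a linear map $R:Q(K)\to V(K)$ with
$\nabla\cdot Rg=g$ and $\nm{Rg}_K\le h_K\nm{g}_K$.
\end{lemma}

\begin{proof}
Take Cartesian coordinates $(x_1,x')$ with the unit vector $e_1$
parallel to an edge of $K$. All but two faces contain this edge, so each
line parallel to $e_1$ that meets $K$ does so in a segment
$a(x')\le x_1\le b(x')$, with $a$ and $b$ affine. The field
$Rg:=e_1\int_{a(x')}^{x_1}g(t,x')\,dt$ has degree at most $k$ and
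divergence $g$. The segments have length at most $h_K$, and the
Cauchy--Schwarz inequality on each of them gives the bound.
\end{proof}

Next we scale out the parameters. Dilate $K$ by $h_K^{-1}$, and multiply
all velocities and all pressures, respectively, by
\[
  (2\mu)^{1/2}\ \text{ and }\ (2\mu)^{-1/2}h_K\quad\text{if }K\in\Th^s,
  \qquad
  (\mu/\kappa)^{1/2}h_K\ \text{ and }\ (\kappa/\mu)^{1/2}\quad\text{if }K\in\Th^d.
\]
Every form and squared norm on $K$ then equals $h_K^{\dim-2}$ times its
version with $h_K=1$ and with $2\mu=1$ (Stokes) or $\mu\kappa^{-1}=1$
(Darcy). We may therefore assume these values in the next two proofs.
There we abbreviate
\[
  \tn{(\phi,\bar\phi)}^2:=\nm{D\phi}_K^2+\eta\nm{\phi-\bar\phi}_{\partial K}^2,
\]
with $D=\varepsilon$ for a Stokes velocity and $D=\nabla$ for a Darcy
pressure. By \eqref{eq:inv} and Lemma~\ref{lem:R},
\begin{equation}\label{eq:zero}
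  \tn{(\phi,0)}\lesssim\eta^{1/2}\nm{\phi}_K,\qquad
  \tn{(Rg,0)}\lesssim\eta^{1/2}\nm{g}_K.
\end{equation}

\begin{lemma}[Stokes cell]\label{lem:S}
If $(l_u,l_p)$ solves \eqref{eq:local} on $K\in\Th^s$, then for every
$w\in V(K)$,
\[
  \tn{(l_u,\bar v)}_{v,K}^2+\tn{(l_p,\bar q^s)}_{q,K}^2
  \lesssim\eta\big(\eta\tn{(w,\bar v)}_{v,K}^2
   +(2\mu\eta)^{-1}h_K\nm{\bar q^s}_{\partial K}^2\big).
\]
\end{lemma}

\begin{proof}
Put $E:=\eta^{1/2}\tn{(w,\bar v)}+\eta^{-1/2}\nm{\bar q^s}_{\partial K}$,
so that
$|\langle\bar q^s,z\cdot n\rangle_{\partial K}|\le E\tn{(z,0)}$ for all
$z$. The field $w_0:=w-R(\nabla\cdot w)$ is divergence-free. Since
$\nabla\cdot w$ is the trace of $\varepsilon(w)$, \eqref{eq:zero} gives
$\tn{(w_0,\bar v)}\lesssim E$.

Test \eqref{eq:local} with the divergence-free field $z=l_u-w_0$. By
\eqref{eq:coer}, applied to $(z,0)$ extended by zero, and by
\eqref{eq:bdd},
\[
  c_1\tn{(z,0)}^2\le d_K((z,0),(z,0))
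  =-d_K((w_0,\bar v),(z,0))-\langle\bar q^s,z\cdot n\rangle_{\partial K}
  \lesssim E\tn{(z,0)}.
\]
Thus $\tn{(l_u,\bar v)}\le\tn{(z,0)}+\tn{(w_0,\bar v)}\lesssim E$. Now
test with $z=Rl_p$ and use \eqref{eq:bdd} and \eqref{eq:zero}:
\[
  \nm{l_p}_K^2=d_K((l_u,\bar v),(z,0))+\langle\bar q^s,z\cdot n\rangle_{\partial K}
  \lesssim E\tn{(z,0)}\lesssim\eta^{1/2}E\nm{l_p}_K.
\]
Hence $\tn{(l_u,\bar v)}^2+\nm{l_p}_K^2
+\eta^{-1}\nm{\bar q^s}_{\partial K}^2\lesssim\eta E^2$, which is the
claim.
\end{proof}

\begin{lemma}[Darcy cell]\label{lem:D}
If $(l_u,l_p)$ solves \eqref{eq:local} on $K\in\Th^d$, then for every
$r\in Q(K)$,
\[
  \tn{l_u}_{v,K}^2+\tn{(l_p,\bar q^d)}_{q,K}^2\lesssim\eta\tn{(r,\bar q^d)}_{q,K}^2.
\]
\end{lemma}

\begin{proof}
Put $E:=\tn{(r,\bar q^d)}$. By \eqref{eq:local}, \eqref{eq:bK}, and
\eqref{eq:inv}, every $z\in V(K)$ satisfies
\[
  |(l_u,z)_K-(l_p-r,\nabla\cdot z)_K|
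  =|(\nabla r,z)_K-\langle r-\bar q^d,z\cdot n\rangle_{\partial K}|
  \lesssim E\nm{z}_K.
\]
The choice $z=l_u$ gives $\nm{l_u}_K\lesssim E$. The choice
$z=R(l_p-r)$ then gives $\nm{l_p-r}_K\lesssim E$. By \eqref{eq:zero},
$\tn{(l_p,\bar q^d)}\le E+\tn{(l_p-r,0)}\lesssim\eta^{1/2}E$.
\end{proof}

\subsection{The main theorem}
\label{ss:main}

We can now prove \cite[Theorem~2]{HKLR}.

\begin{theorem}\label{thm:main}
Let the mesh be shape-regular, let $\mu,\kappa,\alpha>0$ be arbitrary,
and let $\eta\ge1$ satisfy \eqref{eq:coer}. For every
$\bar y=(\bar v,\bar q^s,\bar q^d)\in\bar X_h$ the problems
\eqref{eq:local} are uniquely solvable, and
\[
  \tn{(l_u,\bar v,l_p,\bar q^s,\bar q^d)}_{\bs X_h}^2
  \le c\,\eta\Big(\eta\tn{\bar v}_{\bar v,s}^2
   +(2\mu)^{-1}\eta^{-1}\nm{h_K^{1/2}\bar q^s}_{\partial\Th^s}^2
   +\tn{\bar q^d}_{\bar q,d}^2\Big),
\]
where $c$ depends only on $k$, $\dim$, shape-regularity, and $c_1$. In
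particular, the left side is at most $c\,\eta^2\nm{\bar y}_{\bar X_h}^2$.
\end{theorem}

\begin{proof}
If $\bar y=0$, Lemmas~\ref{lem:S} and~\ref{lem:D} with $w=0$ and $r=0$
force $l_u=0$ and $l_p=0$, since $P_{11}$ is definite. The linear
systems \eqref{eq:local} are square, so they are uniquely solvable.

For general $\bar y$, apply the two lemmas with the minimizers $w$ and
$r$ from \eqref{eq:face} and sum over the cells. Add
$\gamma\nm{\bar v^t}_{\Gamma^I}^2+\gamma^{-1}\nm{\bar q^d}_{\Gamma^I}^2$
to both sides and use $\eta\ge1$.
\end{proof}

\section{Uniform well-posedness and parameter-robustness}
\label{s:wp}

To turn Theorem~\ref{thm:main} into a spectral bound one needs
well-posedness of the uncondensed system. We prove it here by standard
arguments, along the lines of \cite{HKLR,KLLS,RW}. In this section we
make two further assumptions:
\begin{itemize}
\item[(H1)] $\Omega^s$ and $\Omega^d$ are connected Lipschitz domains,
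  and $\Gamma^s$ and $\Gamma^I$ have positive surface measure.
\item[(H2)] $\alpha\le c_\alpha\kappa^{1/2}$ for a fixed $c_\alpha$, as
  in \cite{HKLR}.
\end{itemize}
The letter $C$ denotes constants independent of $h$, $\mu$, and
$\kappa$. They may depend on $\alpha$, $c_\alpha$, $\eta$, $c_1$, $k$,
shape-regularity, and the subdomains.

Under (H1), $\tn{\cdot}_{\bs X_h}$ is a norm. Indeed, if it vanishes,
then the Stokes velocity is a rigid motion that is zero on $\Gamma^s$,
and the Darcy pressure is a constant that is zero on $\Gamma^I$. Let
$\bs1\in\bs Q_h$ have all components equal to one. We also view it as an
element of $\bs X_h$ with zero velocity, and call its face part
$\bar{\bs1}$. By \eqref{eq:bK} and $n^s=-n^d$, we have
$b_h(\bs1,\cdot)=0$ and hence $a_h(\bs1,\cdot)=0$.

\subsection{Boundedness and stability}

We use two properties of the Brezzi--Douglas--Marini element
\cite[Sections~2.3 and~2.5]{BBF}, with the convention $\PP_{-1}=\{0\}$.
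\begin{itemize}
\item[(B1)] If $g\in[\PP_{k-2}(K)]^{\dim}$ and $\phi$ lies in $\PP_k(F)$
  on each face of $K$, there is $z\in V(K)$ with $z\cdot n=\phi$,
  $z-g\perp[\PP_{k-2}(K)]^{\dim}$, and
  $\nm{z}_K\le C(\nm{g}_K+h_K^{1/2}\nm{\phi}_{\partial K})$.
\item[(B2)] Each $w\in[H^1(K)]^{\dim}$ has an interpolant
  $\Pi w\in V(K)$ such that $\Pi w\cdot n$ and $\nabla\cdot\Pi w$ are
  the $L^2$ projections of $w\cdot n$ onto $\PP_k(F)$ and of
  $\nabla\cdot w$ onto $Q(K)$, and
  $\nm{\nabla\Pi w}_K+h_K^{-1/2}\nm{w-\Pi w}_{\partial K}\le C\nm{\nabla w}_K$.
\end{itemize}
We also use two interface inequalities, proved in Appendix~\ref{ap:aux}:
\begin{subequations}\label{eq:I}
\begin{align}
  \gamma^{1/2}\nm{\bar v}_{\Gamma^I}&\le C\tn{\bs v}_{v,s},\label{eq:Iv}\\
  \gamma^{-1/2}\nm{\bar q^d}_{\Gamma^I}&\le C\tn{\bs q^d}_{q,d}
   \qquad\text{if }\textstyle\int_{\Gamma^I}\bar q^d=0.\label{eq:Iq}
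\end{align}
\end{subequations}

\begin{lemma}\label{lem:infsup}
Assume (H1) and (H2). For $\bs q\in\bs Q_h$, let
$\sigma(\bs q):=\sup_{\bs v\ne0}b_h(\bs q,\bs v)/\tn{\bs v}_v$. Then
\[
  C^{-1}\min_{t\in\mathbb{R}}\tn{\bs q-t\bs1}_q\le\sigma(\bs q)\le C\tn{\bs q}_q.
\]
\end{lemma}

\begin{proof}
Since $\bar v$ and $\bar q^s$ are single-valued and $\bar v=0$ on
$\Gamma^s$,
\begin{equation}\label{eq:bh}
  b_h(\bs q,\bs v)=-(q^s,\nabla\cdot v)_{\Th^s}
  +\langle\bar q^s,(v-\bar v)\cdot n\rangle_{\partial\Th^s}
  +\sum_{K\in\Th^d}b_K(\bs q^d,v)
  -\langle\bar q^d,\bar v\cdot n^d\rangle_{\Gamma^I}.
\end{equation}
The upper bound follows from the Cauchy--Schwarz inequality, using
\eqref{eq:bK} and \eqref{eq:inv} for the third term and \eqref{eq:Iv}
for the fourth. For the lower bound, subtract a multiple of $\bs1$ so
that $\int_{\Gamma^I}\bar q^d=0$. This does not change
$\sigma:=\sigma(\bs q)$.

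On $K\in\Th^j$, let $z_K$ be given by (B1) with $g=\nabla q^j$ and
$\phi=-h_K^{-1}(q^j-\bar q^j)$. By \eqref{eq:bK},
\[
  b_K(\bs q^j,z_K)=J_K^2:=\nm{\nabla q^j}_K^2
   +h_K^{-1}\nm{q^j-\bar q^j}_{\partial K}^2,\qquad\nm{z_K}_K\le CJ_K.
\]
First test with $v=z_K$ on the Darcy cells, all other components being
zero. This gives $\mu^{-1}\kappa\sum_{K\in\Th^d}J_K^2\le C\sigma^2$.
Then test with $v=h_K^2z_K$ on the Stokes cells, all other components
being zero. By \eqref{eq:inv}, this gives
$\mu^{-1}\sum_{K\in\Th^s}h_K^2J_K^2\le C\sigma^2$. Together with
\eqref{eq:Iq} we obtain
\begin{equation}\label{eq:step}
  \tn{\bs q^d}_{q,d}+\gamma^{-1/2}\nm{\bar q^d}_{\Gamma^I}
  +\mu^{-1/2}\nm{h_K^{1/2}(q^s-\bar q^s)}_{\partial\Th^s}\le C\sigma.
\end{equation}

It remains to bound $q^s$. The divergence has a bounded right inverse
from the zero-mean functions in $L^2(\Omega^s)$ to
$[H_0^1(\Omega^s)]^{\dim}$ \cite[Chapter~I, Corollary~2.4]{GR}. To
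account for the mean, add a multiple of a fixed field that vanishes on
$\Gamma^s$ and has unit flux through $\Gamma^I$. We obtain $w$ with
$w=0$ on $\Gamma^s$, $\nabla\cdot w=-q^s$, and
$\nm{w}_{H^1(\Omega^s)}\le C\nm{q^s}_{\Omega^s}$.

Take $v=\Pi w$ on the Stokes cells, $v=0$ on the Darcy cells, and
$\bar v$ the facewise $L^2$ projection of $w$. By (B2),
$\nabla\cdot v=-q^s$, $(v-\bar v)\cdot n=0$, and
$\nm{v-\bar v}_{\partial K}\le\nm{\Pi w-w}_{\partial K}$ on each Stokes
cell. Hence (B2) and \eqref{eq:Iv} give
$\tn{\bs v}_v\le C\mu^{1/2}\nm{q^s}_{\Omega^s}$. By \eqref{eq:bh},
\eqref{eq:step}, and \eqref{eq:Iv},
\[
  \nm{q^s}_{\Omega^s}^2=b_h(\bs q,\bs v)
  +\langle\bar q^d,\bar v\cdot n^d\rangle_{\Gamma^I}
  \le C\sigma\tn{\bs v}_v\le C\sigma\mu^{1/2}\nm{q^s}_{\Omega^s}.
\]
Combining this with \eqref{eq:step} and \eqref{eq:inv} yields
$\tn{\bs q}_q\le C\sigma$.
\end{proof}

\subsection{Parameter-robustness of the condensed preconditioner}

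\begin{theorem}\label{thm:spec}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume (H1) and
(H2). Then the kernel of $S_A$ is spanned by $\bar{\bs1}$, and every
nonzero eigenvalue $\lambda$ of $S_P^{-1}S_A$ satisfies
$C^{-1}\le|\lambda|\le C$, with $C$ independent of $h$, $\mu$, and
$\kappa$.
\end{theorem}

\begin{proof}
Brezzi's theorem \cite[Chapter~4]{BBF} states that if $d_h$ is bounded
and coercive, and $b_h$ is bounded and inf-sup stable, then $a_h$ is
inf-sup stable with a constant controlled by those four. By
\eqref{eq:bdd}, \eqref{eq:coer}, and Lemma~\ref{lem:infsup}, it applies
on $\bs V_h\times(\bs Q_h/\mathbb{R}\bs1)$ with the quotient norm. Thus
\begin{equation}\label{eq:wp}
  C^{-1}\min_t\tn{\bs x-t\bs1}_{\bs X_h}
  \le\sup_{\bs y\ne0}\frac{a_h(\bs x,\bs y)}{\tn{\bs y}_{\bs X_h}}
  \le C\tn{\bs x}_{\bs X_h}\qquad\forall\bs x\in\bs X_h.
\end{equation}
As in \cite{HLR}, take $\bs x=(-A_{11}^{-1}A_{21}^T\bar x,\bar x)$. Then
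$a_h(\bs x,\bs y)=\langle S_A\bar x,\bar y\rangle$ depends only on the
face part of $\bs y$, so by \eqref{eq:min} the supremum equals
$\nm{S_P^{-1}S_A\bar x}_{\bar X_h}$. Using \eqref{eq:min} on the left of
\eqref{eq:wp} and Theorem~\ref{thm:main} on the right, we find
\begin{equation}\label{eq:two}
  C^{-1}\min_t\nm{\bar x-t\bar{\bs1}}_{\bar X_h}
  \le\nm{S_P^{-1}S_A\bar x}_{\bar X_h}\le C\nm{\bar x}_{\bar X_h}.
\end{equation}
Since $A\bs1=0$, we have $S_A\bar{\bs1}=0$, and \eqref{eq:two}
identifies the kernel. The operator $S_P^{-1}S_A$ is self-adjoint in the
inner product of $\nm{\cdot}_{\bar X_h}$. An eigenvector $\bar x$ with
$\lambda\ne0$ is therefore orthogonal to $\bar{\bs1}$, the minimum in
\eqref{eq:two} equals $\nm{\bar x}_{\bar X_h}$, and the bounds follow.
\end{proof}

By \eqref{eq:min}, replacing $P$ with a uniformly equivalent inner
product replaces $S_P$ with a uniformly equivalent one, which preserves
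\eqref{eq:two}. Theorem~\ref{thm:spec} therefore also covers the
alternative preconditioner of \cite{HKLR}, provided $\eta$ is large
enough that its two interior penalty forms are coercive.

\begin{remark}\label{rem:mean}
In \cite[Lemma~2 and Theorem~1]{HKLR}, stability is stated for pressures
with zero mean over $\Omega$, measured in $\tn{\cdot}_q$. In that form
it is not uniform as $\kappa\to\infty$ with $\alpha$ fixed. Let $\bs q$
equal $1$ in the Darcy region and $-|\Omega^d|/|\Omega^s|$ in the Stokes
region. Then $\sigma(\bs q)=\sigma(\bs q-\bs1)\le C\mu^{-1/2}$, while
$\tn{\bs q}_q\ge\gamma^{-1/2}|\Gamma^I|^{1/2}$. So
$\sigma(\bs q)/\tn{\bs q}_q\le C\kappa^{-1/4}$. The cause is that
\cite[eq.~(59)]{HKLR} lacks the side condition in \eqref{eq:Iq} and
fails for constants. Passing to the quotient norm, as in \eqref{eq:wp},
removes the difficulty. Theorem~\ref{thm:main} is unaffected, since our
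proof of it uses no interface inequality.
\end{remark}

\section{Conclusions}
\label{s:concl}

On shape-regular simplicial meshes and for a coercive velocity form, the
main theorem of \cite{HKLR} reduces to two estimates on a single cell,
each obtained from two test functions. Its constant is independent of
the physical parameters and of the subdomains. Global arguments and
assumptions (H1) and (H2) are needed only for the well-posedness of the
uncondensed system, which together with that theorem gives uniform
bounds on the nonzero spectrum of the preconditioned condensed system.

\appendix
\section{Proof of the interface inequalities \eqref{eq:I}}
\label{ap:aux}

Let $(\phi,\bar\phi)$ be $(v,\bar v)$ with $j=s$ and $D=\varepsilon$, or
$(q^d,\bar q^d)$ with $j=d$ and $D=\nabla$. Put
$J:=\nm{h_K^{-1/2}(\phi-\bar\phi)}_{\partial\Th^j}$. Nodal averaging
\cite[Section~4]{EG} produces a continuous piecewise polynomial $\phi^c$
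of degree at most $k$ on $\Omega^j$ with
\[
  \sum_{K\in\Th^j}h_K^{-2}\nm{\phi-\phi^c}_K^2
  \le C\sum_Fh_F^{-1}\nm{[\phi]}_F^2.
\]
The last sum runs over the interior faces of $\Th^j$, $h_F$ is the
diameter of $F$, and $[\phi]$ is the jump. Since
$[\phi]=[\phi-\bar\phi]$, the right side is at most $CJ^2$. By
\eqref{eq:inv} and $h_K\le\operatorname{diam}\Omega$,
\[
  \nm{\nabla(\phi-\phi^c)}_{\Th^j}+\nm{\phi^c-\bar\phi}_{\partial\Omega^j}\le CJ.
\]
Under (H1), the Korn and Poincar\'e inequalities read
\[
  \nm{\phi^c}_{H^1(\Omega^s)}\le C\big(\nm{\varepsilon(\phi^c)}_{\Omega^s}
    +\nm{\phi^c}_{\Gamma^s}\big),\qquad
  \nm{\phi^c}_{H^1(\Omega^d)}\le C\Big(\nm{\nabla\phi^c}_{\Omega^d}
    +\Big|\int_{\Gamma^I}\phi^c\Big|\Big).
\]
In each case the boundary term is at most $CJ$, because $\bar v=0$ on
$\Gamma^s$ and $\int_{\Gamma^I}\bar q^d=0$. The trace theorem now gives
$\nm{\bar\phi}_{\Gamma^I}\le C(\nm{D\phi}_{\Th^j}+J)$. Finally, (H2)
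implies $\gamma\le c_\alpha\mu$ and
$\gamma^{-1}\le c_\alpha\alpha^{-2}\mu^{-1}\kappa$, and \eqref{eq:I}
follows. \qed

\end{document}
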